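# STATISTICAL OPTIMALITY OF THE LOG-DEGREE MODEL FOR GRAPH LEARNING FROM SMOOTH SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately a graph can be identified from noisy smooth signals. A standard estimator minimizes the Dirichlet energy plus a logarithmic barrier on the degrees and a Frobenius penalty. Fast convergent solvers exist for this model, but they leave open whether its minimizer resembles the true graph. In this paper, we answer this question for large Erdős–Rényi graphs, at every noise level and for average degrees from polylogarithmic to linear. First, at every sample size, the best-tuned model asymptotically attains the largest F-measure achievable by any estimator, which we compute. Second, we determine the information-theoretic threshold $n_*$ for exact recovery and show that the threshold of the model is exactly $2n_*$. Third, the same objective attains $n_*$ when minimized over binary weights, which can be done in polynomial time. The exact recovery guarantees extend to a deterministic class of expanders.

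***Index Terms***— Graph Learning, Graph Signal Processing, Sample Complexity, Sharp Thresholds

## 1. INTRODUCTION

Many data sets are indexed by the nodes of a network that is not itself observed. Inferring that network is a basic task in graph signal processing [1, 2], and it is usually approached by assuming that adjacent nodes carry similar values [3].

A widely used formulation is the log-degree model of Kalofolias [4, 5]. Unlike likelihood methods [6], it contains no spectral function of the Laplacian, so it admits cheap iterations. Wang, Yao, Lei, and So [7] proposed a linearized ADMM for it, and convergence rates were subsequently obtained in [8, 9]. The experiments in [7] follow a common protocol: draw a random graph, generate noisy Gaussian signals on it, and tune the model for the best F-measure.

This theory explains how to compute the minimizer, but not what the minimizer says about the true graph. Statistical guarantees are known for other estimators of Laplacian or attractive Gaussian models [10–13], and upper and lower bounds on the order of the sample size are known for Gaussian graphical models [14, 15]. Comparisons with the log-degree model remain empirical [16]. To our knowledge, neither a recovery theorem for this model nor the sharp limits of the above protocol were known. It was therefore unclear how much accuracy is sacrificed for speed.

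In this paper, we show that on Erdős–Rényi (ER) graphs the sacrifice is asymptotically zero for the F-measure, and is exactly a factor of two in sample size for exact recovery. Restricting the weights to be binary removes this factor. The analysis of the convex model rests on a sup-norm estimate for the multipliers of the degree constraint, which are, up to sign and scale, the dual variables of the ADMM in [7]. These multipliers cancel the node variances, which would otherwise hide the edges.

Several ingredients have precedents. Effective resistances on well-connected graphs are dominated by degree terms, and subtracting those terms was proposed in [17]. Scaling factors absorb node-wise noise in [18], and the graphical lasso is compared with thresholding in [19]. For independent Gaussian observations, sharp selection thresholds and all-or-nothing transitions are known [20, 21]. Alternating trails are used for planted subgraphs in [22], and convex degree costs are reduced to matching in [23].

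## 2. PROBLEM FORMULATION

Let $\mathcal G$ be an unweighted graph on $s$ nodes with edge set $\mathcal E$, adjacency matrix $A$, degrees $d_i$, and Laplacian $L$. As in [3, 7], we observe independent signals
$$x_1,\dots,x_n\sim\mathcal N(0,L^\dagger+\epsilon I). \tag{1}$$
Let $D_{ij}$ be the squared distance between rows $i$ and $j$ of $X=[x_1,\dots,x_n]$. With $m=s(s-1)/2$, the log-degree model is
$$\min_{w\in\mathbb R^m,\ w\ge0}\ f(w):=2\sum_{i<j}D_{ij}w_{ij}-\alpha\mathbf 1^\top\log(Qw)+\beta\|w\|^2, \tag{2}$$
where $(Qw)_i=\sum_{j\ne i}w_{ij}$. For $\alpha,\beta>0$ the minimizer is unique, and we denote its support by $\hat{\mathcal E}_{\alpha,\beta}$. The F-measure of an estimate $\hat{\mathcal E}$ is
$$F(\hat{\mathcal E})=\frac{2|\hat{\mathcal E}\cap\mathcal E|}{|\hat{\mathcal E}|+|\mathcal E|}.$$

We let $s\to\infty$ with a nominal degree $d$ satisfying $\log^6s\le d\le s/2$. Both $n\ge1$ and $\epsilon\ge0$ may depend arbitrarily on $s$. Set
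$$p=\frac ds,\qquad \ell=\log s,\qquad\eta=\ell^{-2},\qquad\sigma^2=\epsilon+\frac1d,\qquad \mu=\frac{\sqrt n}{d^2\sigma^2}=\frac{\sqrt n}{d+\epsilon d^2}.$$
The number $\mu$ will be the signal-to-noise ratio of one edge. Let $J=\mathbf 1\mathbf 1^\top$ and $B=A-pJ$, and fix $c_0\in(0,1)$. We call $\mathcal G$ *admissible* if
$$\max_i|d_i-d|\le\eta d,\qquad\|B\|\le(1-c_0)d,\qquad\max_{i\ne j}|(B^2)_{ij}|\le\eta^2d. \tag{3}$$
This class contains Paley graphs, $d$-regular two-sided expanders of girth at least five, and typical samples of the ER graph $\mathcal G(s,p)$.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and "w.h.p." means with probability tending to one. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $c_0$ and on fixed tolerances such as $\delta$. A vector is $O(\eta)$ if its norm is. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

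## 3. STRUCTURE OF THE SOLUTIONS

For a connected graph, put
$$M=L+pJ,\qquad \Sigma=M^{-1}+\epsilon I=L^\dagger+\epsilon I+\frac{J}{sd}.$$
Signals with covariance $\Sigma$ are turned into signals (1) by multiplying their component along $\mathbf 1$ by $\sqrt\epsilon/\sigma$. This map leaves $D$ unchanged and cannot add information. We may thus work with $X=\Sigma^{1/2}Z$, where $Z\in\mathbb R^{s\times n}$ is standard Gaussian, independent of $\mathcal G$, with rows $z_i$. Define $S=XX^\top/n$ and, for $i\ne j$,
$$T_{ij}=\frac{\sqrt n\,(S_{ij}+p/d^2)}{\sigma^2},\qquad a_i=\frac{S_{ii}+p/d^2}{\sigma^2},\qquad N_{ij}=\frac{\sqrt n\,\langle z_i,z_j\rangle}{\|z_i\|\|z_j\|}.$$
We begin with two propositions on the optimization problems.

**Proposition 1.** *Let $\gamma=\alpha\beta/(4n^{3/2}\sigma^4)$. The minimizer of (2) is a positive multiple of $\big((T_{ij}+u_i+u_j)_+\big)_{i<j}$, where $u\in\mathbb R^s$ satisfies*
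$$\Big(a_i+\frac{2u_i}{\sqrt n}\Big)\sum_{j\ne i}(T_{ij}+u_i+u_j)_+=\gamma\quad\text{for all }i. \tag{4}$$
*For fixed data, at most $(m+1)^s$ supports occur as $\alpha,\beta$ vary, and the support is complete if $\sqrt{\alpha\beta}>s\max_{i,j} D_{ij}$.*

**Proposition 2.** *For $\alpha>0$ and any real $\beta$, the problem*
$$\min_{w\in\{0,1\}^m}f(w) \tag{5}$$
*reduces to one weighted matching problem on $O(s^2)$ vertices, and hence is solvable in polynomial time.*

The next two lemmas describe the data.

**Lemma 1.** *(a) With probability $1-O(s^{-10})$, the graph $\mathcal G(s,p)$ is admissible, and both $B$ and its strictly lower triangular part $B_<$ have norm at most $\eta d$.*

*(b) An admissible graph is connected and satisfies $c\sigma^2I\preceq\Sigma\preceq C\sigma^2I$. Uniformly in $i\ne j$,*
$$\Sigma_{ij}=\frac{A_{ij}-p+O(\eta)}{d^2},\qquad\Sigma_{ii}=\epsilon+\frac1{d_i}+\frac{1-2p+O(\eta)}{d^2}.$$
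*Moreover, $M^{-1}e_i=(e_i+O(\eta))/d$, and $\Sigma^ke_i=\sigma^{2k}(e_i+O(\eta))$ for $k\in\{1,\pm\frac12\}$.*

In particular,
$$\frac1n\mathbb E[D_{ij}\mid\mathcal G]=2\epsilon+\frac1{d_i}+\frac1{d_j}+\frac{2(1-p-A_{ij})+O(\eta)}{d^2}. \tag{6}$$
In an ER graph, the degree terms fluctuate on the scale $d^{-3/2}$, whereas an edge contributes only $2d^{-2}$.

**Lemma 2.** *Let $\mathcal G$ be admissible and $\mu\ge c$. Then w.h.p., uniformly in $i\ne j$,*
$$T_{ij}=\mu A_{ij}+N_{ij}+O\big(\eta(\mu+\sqrt\ell)\big),\qquad N_{ij}=O(\sqrt\ell),\qquad a_i=1+O(\eta).$$
*The $N_{ij}$ are pairwise independent, i.i.d. within each row, and independent of $(\|z_i\|)_i$. They satisfy $\mathbb Ee^{xN_{ij}}\le e^{x^2/2}$. On $[-C\sqrt\ell,C\sqrt\ell]$, their density is standard normal up to a factor $1+O(\eta)$.*

It remains to control $u$. The following deterministic estimate uses neither smoothness nor knowledge of the full support.

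**Lemma 3.** *Let $s\ge8$, and let $h\in\mathbb R^s$ solve*
$$\sum_{j\ne i}\varphi_{ij}(h_i+h_j)=g_i(h_i)\quad\text{for all }i,$$
*where $\varphi_{ij}=\varphi_{ji}$ is nondecreasing and $g_i$ is nonincreasing between $0$ and $h_i$. Let $\mathcal H$ be a set of pairs on which $\varphi_{ij}(x)-\varphi_{ij}(0)=x$ for $|x|\le2\omega$. Suppose that, for some $\kappa>0$,*
$$\sum_{ij\in\mathcal H}(y_i+y_j)^2\ge\kappa\|y\|^2\quad\text{for all }y\in\mathbb R^s. \tag{7}$$
*Set $r=\max_i|g_i(0)-\sum_j\varphi_{ij}(0)|$. If $2r\ell/\kappa<\omega$, then $\|h\|_\infty\le2r\ell/\kappa$.*

For any $\tau=O(\mu+\sqrt\ell)$, equation (4) has this form with
$$h_i=u_i+\frac\tau2,\qquad\varphi_{ij}(x)=(T_{ij}-\tau+x)_+,\qquad g_i(x)=\frac{\gamma}{a_i+(2x-\tau)/\sqrt n}. \tag{8}$$
On the event of Lemma 2 we have $g_i(0)=\gamma(1+O(\eta))$, because $\sqrt n\ge\mu d$. When $h$ is small, the model thresholds $T$ at the common level $\tau$, and the degree terms in (6) have been removed.

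## 4. RECOVERY ANALYSIS

Define
$$F_\tau=\frac{2p\bar\Phi(\tau-\mu)}{p+p\bar\Phi(\tau-\mu)+(1-p)\bar\Phi(\tau)},\qquad F^*=\sup_{\tau\in\mathbb R}F_\tau .$$
Our first theorem shows that no method, whatever its running time, asymptotically outperforms (2) in F-measure.

**Theorem 1.** *Let $\mathcal G\sim\mathcal G(s,p)$.*

*(a) There are $\alpha,\beta>0$, depending only on $(s,d,\epsilon,n)$, such that $F(\hat{\mathcal E}_{\alpha,\beta})\ge F^*-o_{\mathbb P}(1)$.*

*(b) If an estimator outputs a list of $e^{o(sd)}$ graphs, then the largest F-measure in the list is at most $F^*+o_{\mathbb P}(1)$.*

*In particular, $\sup_{\alpha,\beta>0}F(\hat{\mathcal E}_{\alpha,\beta})=F^*+o_{\mathbb P}(1)$.*

The list in (b) accounts for tuning against the ground truth. If $p\to0$ and $\mu-\sqrt{2\log(1/p)}\to x\in[-\infty,\infty]$, then $F^*\to2\Phi(x)/(1+\Phi(x))$. For sparse graphs, the optimal F-measure therefore jumps from $0$ to $1$ at $n\sim2(d+\epsilon d^2)^2\log(s/d)$, and the model follows it throughout the transition.

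We turn to exact recovery. Let
$$\mu_0=\sqrt{2\log s},\qquad\mu_1=\sqrt{\log(sd)},\qquad\mu_*=\mu_0+\mu_1,\qquad n_*=\mu_*^2\,(d+\epsilon d^2)^2 .$$

**Theorem 2.** *Let $\mathcal G$ be admissible, and fix $\delta>0$.*

*(a) If $n\ge(2+\delta)n_*$ and $\alpha\beta=4n^2\sigma^2\mu_1/(d\mu_*)$, then $\hat{\mathcal E}_{\alpha,\beta}=\mathcal E$ w.h.p.*

*(b) If $n\le(2-\delta)n_*$, then w.h.p. $\hat{\mathcal E}_{\alpha,\beta}\ne\mathcal E$ for all $\alpha,\beta>0$ simultaneously.*

**Theorem 3.** *Fix $\delta>0$, and set*
$$t=\frac{3\mu_0-\mu_1}{2\mu_*},\qquad\alpha=2n,\qquad\beta=-4n\Big(\epsilon+\frac{1-p-t}{d^2}\Big).$$

*(a) If $\mathcal G$ is admissible and $n\ge(1+\delta)n_*$, then w.h.p. $\mathcal G$ is the unique solution of (5).*

*(b) If $\mathcal G\sim\mathcal G(s,p)$ and $n\le(1-\delta)n_*$, then every estimator recovers $\mathcal G$ with probability $o(1)$.*

The negative $\beta$ causes no difficulty, since $\|w\|^2$ is linear on binary vectors.

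The factor of two has a simple explanation. Flipping the pair $ij$ changes $\Sigma$ by approximately $\pm(e_i-e_j)(e_i-e_j)^\top/d^2$, and half of the squared Frobenius norm of this matrix lies on the diagonal. The convex model cancels the diagonal, while the binary model compares it with the degrees of the candidate graph. That comparison helps only once the other edges at $i$ and $j$ are essentially known, so it does not affect the limiting F-measure.

## 5. ROLE AND LIMITS OF THE BARRIER

### 5.1. Learning Without a Degree Term

Minimizing the Dirichlet energy over unweighted graphs with $k$ edges selects the $k$ smallest distances [24]. Even with infinitely many signals, this is no better than returning the complete graph.

**Proposition 3.** *Let $\mathcal G\sim\mathcal G(s,p)$. Uniformly in $k$, the $k$ pairs with the smallest $\mathbb E[D_{ij}\mid\mathcal G]$ have F-measure at most $2p/(1+p)+o_{\mathbb P}(1)$.*

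### 5.2. Learning Trees

Some assumption on the graph is necessary in Theorem 2(a). A *double fork* consists of two adjacent nodes together with two leaves attached to each.

**Proposition 4.** *Let $\mathcal G$ be a tree containing $k$ node-disjoint double forks. For all $n$ and $\epsilon$, the probability that $\hat{\mathcal E}_{\alpha,\beta}=\mathcal E$ for some $\alpha,\beta>0$ is at most $(59/60)^k$.*

Preferential attachment trees, another benchmark in [7], contain every finite rooted tree as a fringe subtree with positive frequency [25]. The model therefore fails to recover them w.h.p., regardless of the sample size.

## 6. CONCLUSION AND FUTURE WORK

We have shown that on ER graphs the log-degree model is optimal in F-measure and needs twice the optimal number of signals for exact recovery, while its binary version needs no more than the optimal number. The three theorems are asymptotic and concern unweighted, nearly regular graphs. The prescribed parameters use $d$ and $\epsilon$, and Theorem 2(b) concerns the support of the minimizer without post-processing. Data-driven tuning, average degrees of order $\log s$, and heterogeneous degrees remain to be studied.

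## A. SUPPLEMENTARY PROOFS

### A.1. Proof of Proposition 1

*Proof.* The optimality conditions of (2) are
$$2\beta w_{ij}=(\lambda_i+\lambda_j-2D_{ij})_+,\qquad\lambda_i=\alpha/(Qw)_i. \tag{9}$$
Define $u$ by $\lambda_i=2n\sigma^2(a_i+2u_i/\sqrt n)$. Since $D_{ij}=n\sigma^2(a_i+a_j)-2\sqrt n\sigma^2T_{ij}$, we obtain $\beta w_{ij}=2\sqrt n\sigma^2(T_{ij}+u_i+u_j)_+$, and (4) follows.

By (9), the support is determined by the position of $\lambda\in\mathbb R^s$ relative to $m$ half-spaces. There are at most $\sum_{k\le s}\binom mk\le(m+1)^s$ such patterns. Finally, if $w_{ij}>0$, then (9) gives $\beta w_{ij}\le\alpha/w_{ij}$. Hence $\lambda_i\ge\sqrt{\alpha\beta}/s$, which proves the last claim. □

### A.2. Proof of Proposition 2

*Proof.* We adapt the reduction in [23]. For each pair $e=ij$, create two ports $(e,i)$ and $(e,j)$, joined at cost zero. Give each node $s-1$ slots. Join $(e,i)$ to slot $k$ of node $i$ at cost $D_e+\beta/2+c_k$, where $c_1=0$ and $c_k=-\alpha\log\frac k{k-1}$ for $k\ge2$.

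Consider matchings that cover all ports and all first slots, and set $w_e=1$ when the ports of $e$ are matched to slots. Since $c_2<c_3<\cdots$, a node of degree $k$ optimally uses its first $k$ slots, whose costs $c_1,\dots,c_k$ sum to $-\alpha\log k$. Thus the cheapest matching representing $w$ costs $f(w)$. Coverage is enforced by large rewards, and Edmonds' algorithm [26] applies. □

### A.3. Proof of Lemma 1

*Proof.* (a) The degree bound follows from Chernoff's inequality, since $\eta^2d\ge\ell^2$. Apart from two bounded terms, $(B^2)_{ij}$ is a sum of independent centered bounded variables of total variance at most $dp$. Bernstein's inequality bounds its failure probability by $2\exp(-c\min\{\eta^4s,\eta^2d\})$. The matrix Bernstein inequality [27] gives
$$\mathbb P(\|B_<\|\ge x)\le2s\exp\Big(-\frac{x^2}{2d+2x/3}\Big).$$
Take $x=\eta d/3$ and use $B=B_<+B_<^\top-pI$.

(b) Let $\Lambda=\mathrm{Diag}(d_i)$ and $R=dI-M=B-(\Lambda-dI)$. Since $M=\Lambda-B$, we have $(c_0-\eta)dI\preceq M\preceq3dI$. This proves connectivity and the bounds on $\Sigma$.

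The columns $B_i$ satisfy $\|B_i\|^2=d(1-p+O(\eta))$ and $\|B_i\|_1\le3d$. Thus $\|Re_i\|=O(\eta d)$, and the identity $M^{-1}=(I+M^{-1}R)/d$ gives the claims for $M^{-1}e_i$ and $\Sigma e_i$. Those for $\Sigma^{\pm1/2}e_i$ follow from
$$\Sigma^{1/2}-\sigma I=(\Sigma^{1/2}+\sigma I)^{-1}(\Sigma-\sigma^2I),\qquad \Sigma^{-1/2}-\sigma^{-1}I=-\sigma^{-1}\Sigma^{-1/2}(\Sigma^{1/2}-\sigma I).$$
Next, $\|B^2e_j\|_1\le9d^2$ and (3) give $\|B^2e_j\|^2\le O(d^2)+9\eta^2d^3$. Hence $\|RB_j\|=O(\eta d^{3/2})$, and
$$B_i^\top M^{-1}B_j=(B^2)_{ij}/d+O(\eta)=(1-p)\mathbf 1_{\{i=j\}}+O(\eta).$$
Substituting this into $M^{-1}=\Lambda^{-1}+\Lambda^{-1}(B+BM^{-1}B)\Lambda^{-1}$ gives the entries of $\Sigma$. □

### A.4. Proof of Lemma 2

*Proof.* Let $\Xi=\sqrt n(ZZ^\top/n-I)$. For a fixed symmetric matrix $P$ and $x>0$,
$$\mathbb P\big(\operatorname{tr}(P\Xi)\le-2\|P\|_F\sqrt x-2\|P\|x/\sqrt n\big)\le e^{-x}. \tag{10}$$
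As in [28], this follows by diagonalizing $P$ and using $\log\mathbb Ee^{y(\xi^2-1)}\le y^2/(1-2|y|)$ for standard normal $\xi$ and $|y|<1/2$.

Since $n\ge cd^2$, it follows that $|y^\top\Xi y'|\le C\sqrt\ell\|y\|\|y'\|$ w.h.p., simultaneously for any $O(s^2)$ fixed pairs of vectors. Lemma 1 then gives, for all $i,j$,
$$\sqrt n(S_{ij}-\Sigma_{ij})=e_i^\top\Sigma^{1/2}\Xi\Sigma^{1/2}e_j=\sigma^2\big(\Xi_{ij}+O(\eta\sqrt\ell)\big). \tag{11}$$
Also, $\Xi_{ij}=N_{ij}(1+O(\sqrt{\ell/n}))$ for $i\ne j$. The three estimates follow from the entries of $\Sigma$.

The independence claims follow from rotational invariance, after conditioning on $z_i$. The density of $N_{ij}$ is $(2\pi)^{-1/2}(1+O(1/n))(1-x^2/n)_+^{(n-3)/2}$. It is symmetric, and its even moments are at most the Gaussian ones. This gives the remaining claims. □

### A.5. Proof of Lemma 3

*Proof.* Assume $h\ne0$. Write $x^{[k]}=\operatorname{sign}(x)|x|^k$, and let $y=\min\{1,\omega/\|h\|_\infty\}\,h$. Multiply the $i$-th equation by $y_i^{[\ell-1]}$ and sum. Monotonicity of $g_i$ and Hölder's inequality give
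$$\sum_{i<j}\big(y_i^{[\ell-1]}+y_j^{[\ell-1]}\big)\big(\varphi_{ij}(h_i+h_j)-\varphi_{ij}(0)\big)\le r\sum_i|y_i|^{\ell-1}\le e\,r\|y\|_\ell^{\ell-1}.$$
In each summand, both factors have the sign of $y_i+y_j$ or vanish. On $\mathcal H$, the second has magnitude at least $|y_i+y_j|$. Applying Cauchy–Schwarz to $\int_{-y_j}^{y_i}|x|^{\ell/2-1}dx$ gives the Stroock–Varopoulos inequality
$$\big(y_i^{[\ell-1]}+y_j^{[\ell-1]}\big)(y_i+y_j)\ge\frac{4(\ell-1)}{\ell^2}\big(y_i^{[\ell/2]}+y_j^{[\ell/2]}\big)^2.$$
By (7) and $\ell\ge2$, the sum is therefore at least $(2\kappa/\ell)\|y\|_\ell^\ell$. Thus $\|y\|_\infty\le\|y\|_\ell\le2r\ell/\kappa<\omega$, which forces $y=h$. □

### A.6. Proof of Theorem 1

*Proof.* If $\mu\ge5\sqrt\ell$, then $F^*\to1$ and $n\ge3n_*$. The result then follows from Theorem 2(a), which is proved independently below. We thus assume $\mu\le5\sqrt\ell$.

**1° Choice of parameters.** Fix $\delta>0$. For (a), it suffices to attain $F^*-3\delta-o_{\mathbb P}(1)$ and then let $\delta\to0$ slowly. We may assume $F^*\ge2\delta$.

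The function $2px/(p+px+y)$ is increasing and 2-Lipschitz in $x\ge0$, and decreasing in $y\ge0$. Comparison with $\mu=0$ therefore gives $F^*\le2p/(1+p)+\mu$. If $\mu\le\delta$, the complete graph suffices, and Proposition 1 provides it w.h.p. for a large deterministic $\alpha\beta$.

Now let $\mu\ge\delta$. By the same monotonicity, there is $\tau_0\ge-C$ with $F_{\tau_0}\ge F^*-\delta\ge\delta$. Set $\tau=\tau_0+\delta$. The bound $F_{\tau_0}\ge\delta$ implies $\tau\le\mu+C_1$ for a constant $C_1$, and $\bar\Phi(\tau)=O(p)$. With $\xi$ standard normal, choose $\alpha\beta$ so that
$$\gamma=d\,\mathbb E(\mu+\xi-\tau)_++(s-d)\,\mathbb E(\xi-\tau)_+=O(d\sqrt\ell).$$

**2° Control of the multipliers.** The variables $Y_{ij}=\mu A_{ij}+N_{ij}$ are i.i.d. within each row. Each exceeds $\tau-1/\ell$ with probability $O(p)$, so w.h.p. only $O(d)$ per row do. After truncating $N_{ij}$ at $C\sqrt\ell$, Bernstein's inequality gives, w.h.p. for all $i$,
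$$\sum_j(Y_{ij}-\tau)_+=\gamma+O(\eta\gamma+\ell\sqrt d).$$
By Lemma 2, replacing $Y$ by $T$ changes this sum by $O(\eta d\sqrt\ell)$. Hence the system (8) has residual $r=O(\eta d\sqrt\ell)$.

Let $\mathcal K=\{ij:N_{ij}\ge C_1+2\}$ and $\mathcal H=\mathcal K\cap\mathcal E$. On $\mathcal H$ we have $T_{ij}-\tau\ge1$, so we may take $\omega=1/2$. By the central limit theorem, a given triangle lies in $\mathcal K$ with probability tending to $\bar\Phi(C_1+2)^3$. Conditioning on $z_i$ and using the bounded differences inequality, we find that w.h.p. every node lies in at least $cs^2$ triangles of $\mathcal K$. Each pair lies in at most $s$ triangles, and
$$(y_i+y_j)^2+(y_j+y_k)^2+(y_k+y_i)^2\ge y_i^2+y_j^2+y_k^2.$$
Thus $\mathcal K$ satisfies (7) with constant $cs$. Given $Z$, the set $\mathcal H$ retains each pair of $\mathcal K$ independently with probability $p$. By the matrix Chernoff inequality [27], it satisfies (7) with $\kappa=cd/2$, except with probability $se^{-cd/16}$.

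Lemma 3 now gives $\|h\|_\infty=O(\ell^{-1/2})$. Consequently,
$$\{ij:Y_{ij}>\tau_0+2\delta\}\subseteq\hat{\mathcal E}_{\alpha,\beta}\subseteq\{ij:Y_{ij}>\tau_0\}.$$
By pairwise independence, the numbers of edges and non-edges in the two outer sets are within $o_{\mathbb P}(sd)$ of their means. Hence $F(\hat{\mathcal E}_{\alpha,\beta})\ge F_{\tau_0}-2\delta-o_{\mathbb P}(1)$, which proves (a).

**3° A more informative experiment.** For (b), we split the signals into an autoregressive part and a part that carries little information. Put $\zeta=1/\ell$, $\sigma_1^2=(1-\zeta)\sigma^2$, and $\rho=1/(d^2\sigma_1^2)\le2/d$. Let $U=(I-\rho B_<)^{-1}Z$, so that its rows satisfy
$$U_i=\rho\sum_{j<i}B_{ij}U_j+z_i. \tag{12}$$
On the event of Lemma 1(a), the matrix $R=dI-M$ has norm at most $2\eta d$. A Neumann expansion shows that the columns of $\sigma_1U$ have covariance
$$\Sigma_1=\sigma_1^2I+(B+pI)/d^2+P_1,\qquad\text{while}\qquad\Sigma=\sigma^2I+R/d^2+P_2.$$
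Both remainders satisfy $\|P_k\|=O(\eta^2/d)$ and $\|P_k\|_F=O(\eta\|R\|_F/d^2)$. Therefore
$$\Sigma-\Sigma_1=\Gamma+P_2-P_1\succ0,\qquad\Gamma:=\zeta\sigma^2I-\mathrm{Diag}(d_i-d+p)/d^2\succeq\tfrac12\zeta\sigma^2I.$$
Let $V$ have independent $\mathcal N(0,\Sigma-\Sigma_1)$ columns, independent of $U$ given $A$. Then $\sigma_1U+V$ has the law of $X$. Outside the event of Lemma 1(a), let $V$ instead consist of $A$ and fresh signals (1). In either case, the data can be generated from $(U,V)$.

The matrix $\Gamma$ depends only on the degree sequence, whose entropy is at most $s\ell$. Condition on this sequence and on whether the event holds, and compare the law of $V$ with $\mathcal N(0,\Gamma)^{\otimes n}$. Since $\mathbb E\|R\|_F^2=O(sd)$, the Gaussian relative entropy formula bounds the mutual information by
$$\mathsf I(A;V)\le s\ell+O(1)+\frac{Cn\eta^2\,\mathbb E\|R\|_F^2}{d^4\zeta^2\sigma^4}=s\ell+O(1)+O\Big(\frac{\eta^2\mu^2}{\zeta^2}sd\Big)=o(sd).$$
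Let $\hat{\mathcal E}$ be any member of the list, possibly selected using $A$. Append its index, and any independent randomness of the estimator, to $V$, and call the result $V'$. Conditional independence gives $\mathsf I(A;V\mid U)\le \mathsf I(A;V)$. Hence $\mathsf I(A;V'\mid U)=o(sd)$.

**4° Reduction to a scalar channel.** Order the pairs. Let $q_e$, $q_e'$, and $q_e''$ be the conditional probabilities of $A_e=1$ given $(U,A_{<e})$, $(U,V',A_{<e})$, and $(U,A_{\ne e})$, respectively. Relative entropy dominates squared Hellinger distance, so the chain rule gives
$$\sum_e\mathbb E\big(\sqrt{q_e'}-\sqrt{q_e}\big)^2\le \mathsf I(A;V'\mid U).$$
Since $\mathbb Eq_e=\mathbb Eq'_e=p$, Cauchy–Schwarz yields $\sum_e\mathbb E|q_e'-q_e|\le2\sqrt{pm\,\mathsf I(A;V'\mid U)}=o(sd)$. With $\theta=F^*/2$, Jensen's inequality now gives
$$\mathbb E\big[|\hat{\mathcal E}\cap\mathcal E|-\theta|\hat{\mathcal E}|\big]\le\sum_e\mathbb E(q_e'-\theta)_+\le\sum_e\mathbb E(q_e''-\theta)_++o(sd). \tag{13}$$

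For $e=ij$ with $j<i$, only the $i$-th equation in (12) involves $A_e$. Projecting it onto $U_j$ shows that $q''_e$ is exactly the posterior for the observation $\nu A_e+\xi$. Here $\nu=\rho\|U_j\|$, $A_e$, and the standard normal $\xi$ are independent. By the Neyman–Pearson lemma, $\mathbb E(q_e''-\theta)_+=\mathbb E\psi(\nu)$, where
$$\psi(\nu)=\sup_\tau\big[p(1-\theta)\bar\Phi(\tau-\nu)-(1-p)\theta\bar\Phi(\tau)\big].$$
This function is $p$-Lipschitz and bounded by $p$. The definition of $F^*$ gives $\psi(\mu)\le\theta p$.

Given any $A$ as in Lemma 1(a), the entries of $U_j$ are i.i.d. centered Gaussians of variance $1+O(\eta)$. Hence $\mathbb E[|\nu-\mu|\mid A]=O(\mu\zeta+\rho)=o(1)$, and $\mathbb E\psi(\nu)\le\theta p+o(p)$. Thus (13) becomes
$$\mathbb E\,G(\hat{\mathcal E})\le o(sd),\qquad G(\hat{\mathcal E}):=\big(F(\hat{\mathcal E})-F^*\big)\big(|\hat{\mathcal E}|+|\mathcal E|\big).$$

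**5° Conclusion.** Add the empty graph and the estimator from (a) to the list, and let $\hat{\mathcal E}$ maximize $G$ over the list. The empty graph gives $G(\hat{\mathcal E})\ge-F^*|\mathcal E|$. If $F^*$ stays away from zero, the estimator from (a) has $O_{\mathbb P}(sd)$ edges, since its F-measure also stays away from zero. Passing to subsequences, we obtain $G(\hat{\mathcal E})\ge-o_{\mathbb P}(sd)$ in all cases.

As $|\mathcal E|/(sd)$ is uniformly integrable, the negative part of $G(\hat{\mathcal E})$ has mean $o(sd)$. By 4°, so does its positive part. A list member with $F\ge F^*+\delta$ would force $G(\hat{\mathcal E})\ge\delta|\mathcal E|$, which has probability $o(1)$ by Markov's inequality. This proves (b). The final assertion follows because Proposition 1 allows only $e^{O(s\ell)}$ supports. □

### A.7. Proof of Theorem 2

*Proof.* Since $\mathrm{Diag}(d_i)+A\succeq(c_0-\eta)dI$, the set $\mathcal H=\mathcal E$ satisfies (7) with $\kappa=c_0d/2$. If $\mu\ge1$, Lemma 2 gives $\sum_jA_{ij}N_{ij}=O(\sqrt{d\ell})$ for all $i$ w.h.p. Hence, uniformly in $i$ and $\tau=O(\mu+\sqrt\ell)$,
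$$\sum_jA_{ij}(T_{ij}-\tau)=d(\mu-\tau)+O\big(\eta d(\mu+\sqrt\ell)\big). \tag{14}$$

**1° Recovery.** Take $\tau=\mu\mu_0/\mu_*$, so that the stated parameters give $\gamma=d(\mu-\tau)$. By a union bound, w.h.p. $N_{ij}\le\sqrt{2+\delta/2}\,\mu_0$ on all pairs and $N_{ij}\ge-\sqrt{2+\delta/2}\,\mu_1$ on all edges. Since $\mu\ge\sqrt{2+\delta}\,\mu_*$, we get $T_{ij}\ge\tau+c\mu$ on edges and $T_{ij}\le\tau-c\mu$ on non-edges.

By (14), the system (8) has $r=O(\eta d\mu)$. Lemma 3 with $\omega=c\mu/2$ gives $\|h\|_\infty=O(\mu/\ell)$. The support is therefore $\mathcal E$.

**2° A mixing property.** Any two node sets $I_1,I_2$ of size at least $(1/2-\eta)s$ are joined by an edge. Indeed, the components of their indicator vectors orthogonal to $\mathbf 1$ have norm at most $\sqrt s/2$, and $\|B\mathbf 1\|\le\eta d\sqrt s$. Hence
$$\mathbf 1_{I_1}^\top A\mathbf 1_{I_2}\ge p|I_1||I_2|-(1-c_0)ds/4-O(\eta ds)>0.$$
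This applies to non-neighborhoods, even after a bounded number of nodes is removed.

**3° Failure for $\mu\ge1$.** Here $\mu=O(\sqrt\ell)$ and $\max|T_{ij}|=O(\sqrt\ell)$ w.h.p. None of the events used below depends on $\alpha,\beta$.

Suppose that some $\alpha,\beta$ give the support $\mathcal E$. For each $i$, step 2° provides an edge $jk$ between non-neighbors of $i$. The sign conditions in Proposition 1 for $ij$, $ik$, and $jk$ give $u_i\le C\sqrt\ell$. The condition on any edge at $i$ then gives $u_i\ge-C\sqrt\ell$. By (4), $\gamma=O(d\sqrt\ell)$.

Set $\tau=\mu-\gamma/d$. As the support is $\mathcal E$, the system (8) also holds with $\varphi_{ij}(x)=A_{ij}(T_{ij}-\tau+x)$. By (14) and Lemma 3, $\|h\|_\infty=o(1)$. The sign conditions thus imply
$$\max_{ij\notin\mathcal E}N_{ij}-\min_{ij\in\mathcal E}N_{ij}\le\mu+o(1).$$
There are $\Theta(s^2)$ non-edges and $\Theta(sd)$ edges. By pairwise independence and Chebyshev's inequality, the left side is at least $(1-o(1))\sqrt2(\mu_0+\mu_1)$ w.h.p. This contradicts $\mu\le\sqrt{2-\delta}\,\mu_*$.

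**4° Failure for $\mu<1$.** For any fixed $k$, step 2° provides $k$ disjoint quadruples $(i,j,i',j')$ with edges $ij,i'j'$ and non-edges $i'j,ij'$. Exact recovery requires $T_{ij}+T_{i'j'}>T_{i'j}+T_{ij'}$ for each of them.

For every $n$, we have $\operatorname{Var}(y^\top\Xi y')\le2\|y\|^2\|y'\|^2$. The first identity in (11) and Lemma 1 therefore give $T_{ij}=\mu A_{ij}+\Xi_{ij}+o_{\mathbb P}(1)$ on these finitely many pairs. Up to probability $o(1)$, recovery thus requires
$$\langle z_i-z_{i'},z_j-z_{j'}\rangle/\sqrt n>-3$$
for all $k$ quadruples. These events are independent. Each fails with probability at least some $c>0$, uniformly in $n$, since the failure probability is positive for every $n$ and has a positive limit. The probability of recovery is at most $(1-c)^k+o(1)$, and $k$ is arbitrary. □

### A.8. Proof of Theorem 3

*Proof.* **1° Reduction to one trail.** Identify $A$ with its vector of weights. Suppose that $f(A+\Delta)\le f(A)$ for a binary $A+\Delta\ne A$, and choose such a $\Delta$ with the smallest support.

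At each node, pair as many added edges as possible with deleted edges. This splits $\Delta$ into trails that alternate between additions and deletions, and their degree changes have the same sign at each node. Convexity of $-\log$ shows that $f(A+\Delta)-f(A)$ is at least the sum of the changes caused by the individual trails. By minimality, $\Delta$ is a single trail.

A proper closed subtrail of even length would change no degree, so it would split off additively, again contradicting minimality. The trail therefore visits each node at most three times and has maximum degree at most six.

**2° Counting trails.** Let the trail delete $k$ edges and add $k'$ edges. Put
$$b=\tfrac12\|Q\Delta\|^2,\qquad v=k+k'+b,\qquad\phi=\mu_*\big(tk'+(1-t)k+b/2\big).$$
Since $\mu_1\le\mu_0\le\sqrt2\mu_1$, we have $t\in[1/2,3/4]$. A trail is determined by its sequence of oriented deleted edges and the free endpoints of its terminal added edges. For given $k$, each type below thus contains at most $2^ke^H$ trails. The table takes $b=1$ in the last three rows.

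| Type | $k'$ | $\phi$ | $v$ | $H$ |
|---|---|---|---|---|
| closed, even length | $k$ | $k\mu_*$ | $2k$ | $k\mu_1^2$ |
| both ends deleted | $k-1$ | $k\mu_*+\mu_1-\mu_0$ | $2k$ | $k\mu_1^2$ |
| one end of each kind | $k$ | $(k+\frac12)\mu_*$ | $2k+1$ | $k\mu_1^2+\mu_0^2/2$ |
| both ends added | $k+1$ | $k\mu_*+2\mu_0$ | $2k+2$ | $k\mu_1^2+\mu_0^2$ |

Here $k\ge1$, except that $k=0$ is allowed in the last row. We claim that
$$\phi^2\ge2vH. \tag{15}$$
In the first two rows, this follows from $\phi\ge2k\mu_1$. In the third, $\phi=v\mu_*/2$ and
$$v\mu_*^2-8H=2(k-1)(\mu_*^2-4\mu_1^2)+(\mu_0-\mu_1)(5\mu_1-\mu_0)\ge0.$$
In the fourth,
$$\phi^2-2vH=k^2(\mu_*^2-4\mu_1^2)+4k\mu_1(\mu_0-\mu_1)\ge0.$$
If the endpoints coincide in the second or fourth row, then $b=2$, and $(\phi,v)$ becomes $(\phi+\mu_*/2,v+1)$. This does not decrease $\phi^2/v$, because $\phi\le\mu_*v$. Thus (15) holds in all cases.

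**3° The union bound.** Let $Y_\Delta=d^2\big(f(A+\Delta)-f(A)\big)/(4n)$. The first-order change of the barrier cancels the degree terms in (6). Its second-order change contributes $b/2$, so
$$\mathbb EY_\Delta=tk'+(1-t)k+b/2+O(\eta v)=(1+O(\eta))\,\phi/\mu_*.$$
Moreover, $Y_\Delta-\mathbb EY_\Delta=\operatorname{tr}(P\Xi)/(2\mu\sigma^2)$, where
$$P=\Sigma^{1/2}L_\Delta\Sigma^{1/2},\qquad L_\Delta=\sum_{i<j}\Delta_{ij}(e_i-e_j)(e_i-e_j)^\top.$$
We have $\|L_\Delta\|_F^2=2v$, and each column of $L_\Delta$ has at most seven nonzero entries. By Lemma 1, $\|P\|=O(\sigma^2)$ and $\|P\|_F\le\|\Sigma L_\Delta\|_F\le(1+O(\eta))\sigma^2\sqrt{2v}$.

Apply (10) with $x=(1+\delta/2)H=O(v\ell)$. The term $2\|P\|x/\sqrt n$ is negligible, because $\ell/n\to0$. By (15) and $\mu\ge\sqrt{1+\delta}\,\mu_*$, with probability at least $1-e^{-x}$,
$$Y_\Delta\ge(1-o(1))\frac\phi{\mu_*}-(1+o(1))\frac{\sqrt{1+\delta/2}\;\phi}{\mu}>0,$$
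where the error terms are uniform over trails. Since $H\ge\ell\max\{k,1\}$, the sum of $2^ke^{-\delta H/2}$ over all types and all $k$ tends to zero. Together with 1°, this proves (a).

**4° The converse.** Additional signals cannot hurt an optimal estimator. We may therefore assume $\delta\le0.1$ and $n=\lfloor(1-\delta)n_*\rfloor$. Then
$$\mu_1^2-(\mu-\mu_0)^2\ge c\ell. \tag{16}$$
Give the estimator $X=\Sigma^{1/2}Z$ if $\mathcal G$ is connected, and $\mathcal G$ itself otherwise.

Let $\mathcal G$ be admissible, let $ij$ be a non-edge, and put $\chi=e_i-e_j$. By the Sherman–Morrison formula and Lemma 1, adding $ij$ changes $\Sigma$ to $\Sigma^{1/2}(I-yy^\top)\Sigma^{1/2}$, where
$$y=\frac{\Sigma^{-1/2}M^{-1}\chi}{\sqrt{1+\chi^\top M^{-1}\chi}}=\frac{\chi+O(\eta)}{d\sigma},\qquad\|y\|^2=\frac{2\mu}{\sqrt n}(1+O(\eta)).$$
W.h.p., uniformly over non-edges, the log-likelihood ratio of $\mathcal G+ij$ to $\mathcal G$ is
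$$-\frac n2\log(1-\|y\|^2)-\frac{n\|y\|^2+\sqrt n\,y^\top\Xi y}{2(1-\|y\|^2)}=-\mu^2+\mu\Big(N_{ij}-\frac{\Xi_{ii}+\Xi_{jj}}2\Big)+o(1).$$

The $\Xi_{ii}$ are independent, centered, scaled chi-square variables of variance two. Since $n\gg\ell^3$, Cramér's moderate deviation theorem gives $\mathbb P(\Xi_{ii}\le-\mu_0)=s^{-1/2+o(1)}$. Hence w.h.p. there are $s^{1+o(1)}$ pairs whose two nodes satisfy this inequality.

Fix a small $\delta'>0$. Given the norms $\|z_i\|$, the events $\{A_{ij}=0,\ N_{ij}\ge(1-\delta')\mu_0\}$ are pairwise independent, each with probability $s^{-(1-\delta')^2+o(1)}$. By Chebyshev's inequality, w.h.p. one of them occurs among those pairs. As $\log p=\mu_1^2-\mu_0^2$, the log posterior odds of the corresponding graph $\mathcal G+ij$ against $\mathcal G$ are at least
$$\mu_1^2-(\mu-\mu_0)^2-\delta'\mu\mu_0-o(1).$$
For small $\delta'$, this tends to infinity by (16). Thus the posterior probability $\pi(\mathcal G\mid X)$ of the true graph tends to zero in probability. For every estimator and every $x>0$,
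$$\mathbb P(\hat{\mathcal G}=\mathcal G)\le x+\mathbb P\big(\pi(\mathcal G\mid X)>x\big),$$
which proves (b). □

### A.9. Proof of Proposition 3

*Proof.* Let $\mathcal P(x)=\{ij:1/d_i+1/d_j\le x\}$. By (6), each selected set $\hat{\mathcal E}$ lies between $\mathcal P(x-C/d^2)$ and $\mathcal P(x)$ for some $x$. For fixed $i$, the pairs in the difference of these two sets involve only $O(1)$ values of $d_j$. Two given nodes have equal degrees with probability $O(d^{-1/2})$, so w.h.p. every degree value is taken by $o(s)$ nodes. Hence $|\mathcal P(x)|\le|\hat{\mathcal E}|+o(m)$, uniformly.

Sort the nodes by degree and divide them into $\lceil\ell\rceil$ nearly equal blocks. In this order, $\mathcal P(x)$ is a staircase. It is therefore contained in a union of products of blocks with only $O(m/\ell)$ additional pairs. Since $\|B\|\le\eta d$, the number of edges in this union is $p$ times its size, up to $O(\ell\eta ds)$. Thus $|\hat{\mathcal E}\cap\mathcal E|\le p|\hat{\mathcal E}|+o(pm)$. The claim follows from $|\mathcal E|=(1+o(1))pm$ and $|\hat{\mathcal E}|\le m$. □

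### A.10. Proof of Proposition 4

*Proof.* Suppose that the support is $\mathcal E$. Consider a double fork with centers $i,i'$, leaves $j,l$ at $i$, and leaves $j',l'$ at $i'$. By (9) and the absence of the edge $jl$,
$$\lambda_i<\frac{\alpha}{w_{ij}+w_{il}}=\frac1{1/\lambda_j+1/\lambda_l}\le\frac{\lambda_j+\lambda_l}4\le\frac{D_{jl}}2.$$
The analogous bound holds at $i'$. The edge $ii'$ requires $2D_{ii'}<\lambda_i+\lambda_{i'}$, so
$$Y:=4D_{ii'}-D_{jl}-D_{j'l'}<0.$$

On a tree, the increments of the noise-free signal along the edges are independent standard normal variables. Hence the variables $Y$ of disjoint double forks are independent, and $\mathbb EY=4n\epsilon\ge0$. The centered Gaussian quadratic form $Y_0=Y-\mathbb EY$ satisfies $\mathbb EY_0^4\le15(\mathbb EY_0^2)^2$. The Cauchy–Schwarz and Hölder inequalities give
$$\mathbb P(Y\ge0)\ge\mathbb P(Y_0>0)\ge\frac{(\mathbb E|Y_0|)^2}{4\,\mathbb EY_0^2}\ge\frac1{60}.$$
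Independence over the $k$ double forks completes the proof. □
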